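\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks
\DontPrintSemicolon
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}

\title{Near-Optimal Online Regret without Context Lumpability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic bandits with $S$ contexts, $K$ arms and an arbitrary context distribution. \citet{lu2026} proved regret $\Ot(\sqrt{r(S+K)T})$ when the reward matrix has only $r$ distinct rows. We extend their theorem in two ways. First, for every matrix of rank at most $r$ we obtain regret $\Ot(r\sqrt{(S+K)T})$, with no incoherence or conditioning assumption. This answers a question of \citet{jedra2024}, and a new lower bound shows that the exponent of $r$ is optimal. Second, for every reward matrix we obtain regret $\Ot(\sqrt{r(S+K)T})$ against the best policy that uses $r$ arms. The lumpable rate is a special case.

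The main tool is an adaptive matrix completion procedure. It samples only a prescribed set of entries, and it estimates all of them outside a small number of rows.
\end{abstract}

\section{Introduction}

A contextual bandit with $S$ contexts and $K$ arms has $SK$ unknown mean rewards, and learning them separately costs regret of order $\sqrt{SKT}$ over $T$ rounds. In applications such as recommendation, one expects a few latent factors to explain the rewards, and hopes to replace $SK$ by a multiple of $S+K$.

\citet{lee2023} achieved this for \emph{context-lumpable} bandits, whose reward matrix has at most $r$ distinct rows. They proved regret $\Ot(\sqrt{r^3(S+K)T})$, and \citet{lu2026} sharpened it to the optimal $\Ot(\sqrt{r(S+K)T})$. Both arguments use equality of rows. They do not cover users who are mixtures of $r$ types, for whom the matrix only has rank $r$. For rank $r$, the best bounds we know are $\Ot((S+K)^{1/(3r+2)}T^{(3r+1)/(3r+2)})$ \citep{lee2023} and, for incoherent and well-conditioned matrices, $\Ot(r^{5/4}(S+K)^{3/4}\sqrt T)$ \citep{jedra2024}. The latter paper records as open whether $\Ot(\sqrt{\mathrm{poly}(r)(S+K)T})$ is possible. We show that it is, and we determine the degree of the polynomial.

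\subsection{Our Results}

We keep the model of \citet{lu2026} and drop lumpability. If the reward matrix has rank at most $r$, Theorem~\ref{thm:general}(a) gives
\[
\Reg_T=\Ot\bigl(r\sqrt{(S+K)T}\bigr).
\]
Theorem~\ref{thm:lower} gives a lower bound of $r^{1-o(1)}\sqrt{KT}$ when $S\ge r^2$ and $T\ge(SK)^3$. Hence the exponent of $r$ cannot be lowered, and the lumpable rate is unattainable under low rank alone.

The lumpable rate does hold under a much weaker condition than lumpability. For every reward matrix $A$ and context distribution $\nu$, Theorem~\ref{thm:general}(b) gives
\[
\Reg_T\le T\min_{1\le|\mathcal W|\le r}\sum_i\nu(i)\Bigl[\max_{j\in[K]}A(i,j)-\max_{j\in\mathcal W}A(i,j)\Bigr]+\Ot\bigl(\sqrt{r(S+K)T}\bigr).
\]
The first term vanishes if some $r$ arms include an optimal arm for each context. All lumpable instances have this property, and so do many instances of full rank. The second term is optimal up to logarithms by the lumpable lower bound of \citet{lee2023}.

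The two bounds use different subroutines within one phased algorithm. The subroutine for (b) runs in polynomial time, whereas the one for (a) uses exhaustive search. Our logarithmic factors are larger than those of \citet{lu2026}.

The first ingredient for low rank is completion on an arbitrary set of entries. Sampling an eliminated arm is expensive, so the learner must work inside an irregular set of surviving entries. Least squares is accurate on most of them, but the optimal entries are rare and could all be among the exceptions. We therefore sample erroneous entries and use them to locate a small set that contains most of the other errors.

The second ingredient is a short description of such a set. Describing a latent vector takes about $r$ bits. We show that noisy sketches, of polylogarithmic length on average, suffice to drive a recursive regression whose error remains controlled in every fixed direction. The learner tries all descriptions and selects one by validation. This saving is what gives the optimal exponent.

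\subsection{Related Work}

\paragraph{Lumpable bandits and few optimal arms.}
From \citet{lee2023} we take the grouping of contexts by frequency, the testing of a candidate arm on all contexts, and the idea of learning rare contexts less accurately. From \citet{lu2026} we take early stopping against the preceding policy. We replace their block-by-block elimination with a threshold rule, as in streaming submodular maximization \citep{badanidiyuru2014}. \citet{azizi2022} compete with a small set of arms when tasks arrive one after another. Their general bound contains a term linear in the task length.

\paragraph{Low-rank bandits and completion.}
Besides the bounds above, \citet{jain2022} obtain $\sqrt T$ regret for rank one when every user is served in each round. \citet{duong2026} study sequential linear bandit tasks with a shared subspace and no task diversity. The adaptive completion method of \citet{krishnamurthy2013} needs incoherence on only one side, but it may query any entry.

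\paragraph{Tools.}
Lemma~\ref{lem:balance} is a matrix version of the reweighting lemma of \citet{cohen2015}. The sketches use the basic identity of one-bit compressed sensing \citep{plan2013}, and the log-determinant potential is standard in linear bandits \citep{abbasi2011}. Trapping the errors in a set with a short description follows the container idea of \citet{kleitman1982}, and selecting it is Occam's razor \citep{blumer1987}. The lower bound is built on the graphs of \citet{ruzsa1978}.

\section{Notation and problem formulation}

In round $t$, a context $i_t\in[S]$ is drawn from an unknown distribution $\nu$, independently of the past. The learner sees it, plays $j_t\in[K]$, and observes $y_t=A(i_t,j_t)+\eta_t$. Given everything that precedes $y_t$, the noise $\eta_t$ is centered and $1$-sub-Gaussian. Each row of the unknown matrix $A$ satisfies $\max_jA(i,j)-\min_jA(i,j)\le1$. The learner knows $S$, $K$ and an integer $1\le r\le\min\{S,K\}$. For nonempty $\mathcal W\subseteq[K]$, let
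\[
\Reg_n^{\mathcal W}=\E\sum_{t=1}^n\Bigl(\max_{j\in\mathcal W}A(i_t,j)-A(i_t,j_t)\Bigr),\qquad \Reg_n=\Reg_n^{[K]}.
\]

We write $\|x\|_X^2=x^\top Xx$, use $\preceq$ for the semidefinite order, and let $C$ denote absolute constants. Put $\ell=\lceil C_0\log(2SKT)\rceil$, where the absolute constant $C_0$ is large and is chosen last. The notation $\Ot$ hides fixed powers of $\ell$. A probability is \emph{negligible} if it is at most $e^{-\ell/C}$. A union of $\mathrm{poly}(S,K,T,\ell)$ negligible events is negligible, and has probability at most $\min\{T^{-2},\ell^{-2}\}$.

\section{Regret under an Approximately Uniform Context Distribution}

In this section the instance is \emph{normalized}: $1/(8S)\le\nu(i)\le8/S$ for all $i$, the rewards lie in $\{-1,1\}$, and $|A(i,j)|\le1/2$. Here we only require $r\le K+1$. Section~\ref{sec:general} reduces the general problem to this case.

\subsection{Online Algorithm}

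\paragraph{Parameter settings.}
Algorithm~\ref{alg:main} has two versions. Let $D=r^2(S+K)$ in version (a) and $D=r(S+K)$ in version (b). Set $\eps=\sqrt{D/T}$, $\eps_h=0.9^h$ and $z_h=S\eps/\eps_h$. Phase $h$ aims at accuracy $\eps_h$ and may fail on $z_h$ contexts.

\begin{algorithm}[ht]
\caption{Phased Online Algorithm}\label{alg:main}
$\mathcal A_0(i)\leftarrow[K]$ and $\pi_0(i)\leftarrow1$ for all $i$\;
\For{$h=1,2,\ldots$ while $\eps_h\ge\eps$}{
\eIf{version (a)}{
$\widehat A\leftarrow\operatorname{Complete}(\{(i,j):j\in\mathcal A_{h-1}(i)\},\eps_h/4,z_h)$\;
$\pi_h(i)\leftarrow\arg\max_{j\in\mathcal A_{h-1}(i)}\widehat A(i,j)$ for all $i$\;
$\mathcal A_h(i)\leftarrow\{j\in\mathcal A_{h-1}(i):\widehat A(i,j)\ge\widehat A(i,\pi_h(i))-\eps_h/2\}$ for all $i$\;
}{
$\pi_h\leftarrow\operatorname{Improve}(\pi_{h-1},\eps_h,z_h)$\;
}}
Follow the last policy in all remaining rounds\;
\end{algorithm}

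Subroutines request pulls in batches. An arriving context performs its next pending pull, or plays $\pi_{h-1}$ if it has none. A batch has \emph{load} $q$ if $q\ge\ell$ is fixed at its start and no context needs more than $q$ pulls. The load of a subroutine is the sum over its batches.

Subroutines ignore arrival times and idle plays, so we may analyze them as if they drew independent rewards directly. A subroutine about to exceed the load bound of Lemma~\ref{lem:improve} or~\ref{lem:complete} is aborted with arbitrary output. The proofs show that this has negligible probability.

\subsection{Subroutines}

Throughout, $1/(4T)\le\delta\le1$ and $1/(4T)\le z\le S$.

\paragraph{Improve$(\pi,\delta,z)$.}
A \emph{duel} of arm $j$ at context $i$ and scale $\gamma$ pulls $j$ and $\pi(i)$ in at most $n_\gamma=\lceil\ell/\gamma^2\rceil$ pairs. It tracks the total reward of $j$ minus that of $\pi(i)$, and stops if this difference falls below $-n_\gamma\gamma$. Arm $j$ \emph{wins} if all pairs are completed and the final difference is at least $2n_\gamma\gamma$.

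For every arm, Improve draws $q=\lceil\ell rS/z\rceil$ independent uniform contexts and duels there at scale $\delta/3$, all in one batch. It then sets $U=[S]$ and $\pi'=\pi$, and examines $j=1,\ldots,K$ in order. Arm $j$ is \emph{accepted} if at least $\ell/2$ of its draws were wins at contexts now in $U$. An accepted arm duels at every $i\in U$ at scale $\delta/9$. Wherever it wins, we set $\pi'(i)=j$ and delete $i$ from $U$. The output is $\pi'$.

\paragraph{Complete$(E,\delta,z)$.}
Set $p=2r$, $\sigma^2=\delta^2/(p\ell^{10})$ and $z'=z/(2\ell^3)$. Repeat the following four steps until $E\subseteq[S]\times[K]$ is empty.

\textbf{Step 1.} Group the nonempty rows of $E$ by $\lfloor\log_2(\text{degree})\rfloor$, and do the same for columns. Take the row group and column group that span the most entries of $E$, and call this set of entries $G$. Let $S',K'$ be the group sizes, let $d,k$ be the largest row and column degrees in $G$, and put $N(j)=\{i:(i,j)\in G\}$. There are at most $\ell^2/2$ pairs of groups, so
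\begin{equation}\label{eq:regular}
\max\{S'd,K'k\}\le2|E|\le\ell^2|G|\le\ell^2K'k,\qquad k\le S'.
\end{equation}
If $S'\le z'$, estimate all of $G$ by zero, delete $G$ from $E$, and skip Steps 2--4.

\textbf{Step 2.} Draw $\lceil\ell^2r(S'+K')/\sigma^2\rceil$ independent uniform entries of $G$ and observe one reward for each. Let $\widehat A$ be the least-squares fit in the class $\mathcal N$ of matrices in $[-1,1]^{S'\times K'}$ of the form $UV^\top$. Here $U$ and $V$ have $r$ columns, with entries that are multiples of $\sigma/(100rS)$ in $[-\sqrt S,\sqrt S]$. Write $B=A-\widehat A$ for the unknown $S'\times K'$ residual.

\textbf{Step 3.} Run $p\ell^{12}$ independent trials for each column $j$. A trial picks each $i\in N(j)$ with probability $1/k$, and scores zero if it picks none. Otherwise it estimates $B_{ij}$ by $\widehat B_{ij}$ from $\lceil\ell/\sigma^2\rceil$ rewards, and scores $\min\{\widehat B_{ij}^2,\delta^2\}$. Let $G'$ be the part of $G$ in columns of average score at most $\sigma^2/8$.

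\textbf{Step 4.} Repeat $G'\leftarrow G'\setminus\operatorname{Filter}(G')$ exactly $\ell$ times. Output $\widehat A$ on $G'$, and delete $G'$ from $E$.

\paragraph{Filter$(G')$.}
Set
\[
\kappa=\ell^{-4},\qquad\tau=p\ell^6/k,\qquad\bar m=24p\ell^6,\qquad M=\lceil p^2\ell^{12}S'/k\rceil.
\]
A \emph{test} of an entry $e$ averages $\lceil\ell/\delta^2\rceil$ rewards, and flags $e$ if the average differs from $\widehat A(e)$ by more than $3\delta/4$. Let $f(e)$ be the probability of a flag, and extend $f$ additively to sets. Draw $\lceil\ell^{11}M|G|/z'\rceil$ independent uniform entries of $G$ and test those in $G'$. The flagged draws are the \emph{witnesses}. Given their number, they are i.i.d.\ with law $\mu(e)=f(e)/f(G')$ on $G'$. If there are fewer than $2\ell^{10}M$, return $\varnothing$.

Arrange the first $\ell M$ witnesses into $\ell$ \emph{stages} of $M$ \emph{steps}. Each stage receives an independent uniform $s^\star\in[M]$. Each step receives the column $j$ of its witness and an independent integer $m\in[\bar m]$ with $\Pr(m\ge x)=1/x$ for $x\in[\bar m]$. Row $i$ is \emph{live} at a step if the values of $m$ sum to at most $p^2\ell^{21}$ over the earlier steps of that stage with $i\in N(j)$. For each step, each live $i\in N(j)$ and each $a\in[\ell]$, let $Y_i^a$ be the average of $\lceil m/(\kappa\delta^2)\rceil$ fresh rewards of $(i,j)$, minus $\widehat A(i,j)$.

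Run Decode on every \emph{advice string} in $\{-1,1\}^{\ell^9M}$, with the same data and randomness each time. Return an output that contains the most of the next $\ell^{10}M$ witnesses.

\paragraph{Decode.}
Algorithm~\ref{alg:decode} uses two operations in dimension $p$. For $\Lambda\succ0$ and $X_i\succeq0$, $\operatorname{Balance}(\Lambda,(X_i))$ returns the solution $((\omega_i),W)$, constructed in Lemma~\ref{lem:balance}, of
\begin{equation}\label{eq:balance}
W=\Lambda+\tau\sum_i\omega_iX_i,\qquad\omega_i=1/\max\{1,\tr(X_iW^{-1})\}.
\end{equation}
$\operatorname{Sketch}(W,m)$ takes $n=2m/\kappa$ fresh vectors $g_1,\ldots,g_n\sim N(0,I)$ and reads signs $b_1,\ldots,b_n$ from the advice. It returns $\sqrt{\pi/2}\,W^{-1/2}(b_1g_1+\dots+b_ng_n)/n$. Decode returns $\varnothing$ if the advice runs out or some $P_i$ ceases to be positive definite.

\begin{algorithm}[ht]
\caption{Decode(advice)}\label{alg:decode}
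$R_j\leftarrow N(j)$ and $\Lambda_j\leftarrow I$ for every column $j$\;
\For{each of the $\ell$ stages}{
$P_i\leftarrow I$ and $\widehat u_i^a\leftarrow0$ for every row $i$ and $a\in[\ell]$\;
\For{steps $1,\ldots,s^\star-1$, with data $(j,m,Y)$}{
$((\omega_{ij}),W_j)\leftarrow\operatorname{Balance}(\kappa\Lambda_j,(P_i)_{i\in R_j\text{ live}})$ and $Q\leftarrow\kappa W_j^{-1}/m$\;
Read an integer power of two $\theta$, using $\ell$ bits for its exponent\;
Obtain $w_1,w_2$ and $w_3^a,w_4^a$ ($a\in[\ell]$) by separate calls of $\operatorname{Sketch}(W_j,m)$\;
\For{live $i\in R_j$ with $\omega_{ij}\|w_1\|_{P_i}^2\ge1/(4m)$}{
$\phi\leftarrow1/(20\|w_1\|_{P_i}^2)$\;
$\widehat u_i^a\leftarrow\widehat u_i^a+\phi P_iw_3^a\,(\theta Y_i^a-\langle\widehat u_i^a,w_4^a\rangle)$ for $a\in[\ell]$\;
$P_i\leftarrow P_i+\phi P_i(3Q-\tfrac12w_2w_2^\top)P_i$\;
}}
\For{every column $j$, with liveness as at step $s^\star$}{
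$((\omega_{ij}),W_j)\leftarrow\operatorname{Balance}(\kappa\Lambda_j,(P_i)_{i\in R_j\text{ live}})$ and $R_j^\circ\leftarrow\{i\in R_j\text{ live}:\omega_{ij}=1\}$\;
$((\omega'_{ij}),W'_j)\leftarrow\operatorname{Balance}(W_j,(\sum_a\widehat u_i^a\widehat u_i^{a\top})_{i\in R_j^\circ})$\;
$R_j\leftarrow\{i\in R_j^\circ:\omega'_{ij}=1\}$ and $\Lambda_j\leftarrow9W'_j$\;
}}
\Return{$F=\{(i,j)\in G:i\notin R_j\}$ if $|F|\le|G|/\ell^2$, and $\varnothing$ otherwise}\;
\end{algorithm}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:uniform}
On a normalized instance, the following hold for every $n\le T$.
\begin{enumerate}
\item[(a)] If $\operatorname{rank}A\le r$, version (a) of Algorithm~\ref{alg:main} has $\Reg_n\le\Ot(r\sqrt{(S+K)T})$.
\item[(b)] For any $A$, version (b) has $\Reg_n^{\mathcal W}\le\Ot(\sqrt{r(S+K)T})$ whenever $1\le|\mathcal W|\le r$.
\end{enumerate}
\end{theorem}

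\textbf{Proof sketch.} Write $B_{ij}=\langle u_i,v_j\rangle$. With suitable advice, Decode maintains $u_iu_i^\top\preceq\Lambda_j$ for $i\in R_j$, while $\|v_j\|_{\Lambda_j}$ falls below $\delta/2$ for the column of a typical witness. The witness must then lie outside $R_j$. So each call of Filter removes a constant fraction of the errors and few other entries. Phase $h$ lasts $\Ot(D/(\eps\eps_h))$ rounds in expectation, at average gap $\Ot(\eps_h)$. It therefore costs $\Ot(D/\eps)=\Ot(\sqrt{DT})$. Appendix~\ref{app:uniform} has the details.

\section{General Context Distributions}\label{sec:general}

We group contexts by frequency, as \citet{lee2023} and \citet{lu2026} do. Within each group we center the rewards, round them at random to $\pm1$, and run Algorithm~\ref{alg:main}.

\begin{theorem}\label{thm:general}
For each of the following guarantees there is an algorithm that attains it under every context distribution, without knowing $T$.
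\begin{enumerate}
\item[(a)] If $\operatorname{rank}A\le r$, then $\Reg_T=\Ot(r\sqrt{(S+K)T})$.
\item[(b)] For any $A$, $\max_{1\le|\mathcal W|\le r}\Reg_T^{\mathcal W}\le\Ot(\sqrt{r(S+K)T})$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:general} for the proof. On a lumpable instance, take $\mathcal W$ to contain one optimal arm per block. Part (b) then recovers Theorem~2 of \citet{lu2026}.

\section{Lower Bound}

\begin{theorem}\label{thm:lower}
Let $\bar r=\min\{r,\sqrt S\}$ exceed an absolute constant, and let $T\ge(SK)^3$. Every algorithm has an instance of rank at most $r$, with standard Gaussian noise, on which
\[
\Reg_T\ge\bar r\,e^{-C\sqrt{\log\bar r}}\sqrt{KT}.
\]
\end{theorem}

Appendix~\ref{app:lower} gives the proof. Taking $S=K=r^2$ and $T=r^{12}$ rules out $\Ot(r^{1-\alpha}\sqrt{(S+K)T})$ for every $\alpha>0$. When $S\le K$, Theorem~\ref{thm:general}(a) and the unstructured bound $\Ot(\sqrt{SKT})$ together give $\Ot(\bar r\sqrt{KT})$. In that range, for $T\ge(SK)^3$, the minimax regret is thus determined up to $\bar r^{o(1)}$ and logarithms.

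\section{Conclusions and Future Directions}

Equality of rows is not needed for regret proportional to $\sqrt{(S+K)T}$. The factor in front is $\sqrt r$ when $r$ arms suffice, and $r^{1\pm o(1)}$ in the worst case under rank $r$, up to logarithms. Two questions remain for low rank: whether a polynomial-time algorithm attains this rate, and what the exact dependence on $r$ is when $S\gg K$.

\section*{AI Disclosure}
This manuscript, including its proofs, was produced by an AI system. It has not been formally verified.

\appendix
\section{Approximately Uniform Context Distributions}\label{app:uniform}

\subsection{Lemmas}

\begin{lemma}\label{lem:improve}
Fix $\mathcal W$ with $1\le|\mathcal W|\le r$. Improve has load $\Ot(r(S+K)/(z\delta^2))$. Outside a negligible event:
\begin{enumerate}
\item[(i)] if $\pi'(i)\ne\pi(i)$, then $A(i,\pi'(i))\ge A(i,\pi(i))+\delta/9$;
\item[(ii)] at most $z$ contexts have $\pi'(i)=\pi(i)$ and $\max_{j\in\mathcal W}A(i,j)>A(i,\pi(i))+\delta$;
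\item[(iii)] the sum of $(A(i,\pi(i))-A(i,j))_+$ over all its pulls $(i,j)$ is $\Ot(rS(S+K)/(z\delta))$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:complete}
Let $\operatorname{rank}A\le r$. Complete requests only entries of $E$ and has load $\Ot(r^2(1+K/z)/\delta^2)$. Outside a negligible event, at most $z$ rows contain an entry of $E$ whose estimate has error greater than $\delta$.
\end{lemma}

\begin{lemma}\label{lem:balance}
System~\eqref{eq:balance} has a solution. It satisfies $\omega_i\tr(X_iW^{-1})\le1$ and $\omega_iX_i\preceq W$ for all $i$, and at most $p/\tau$ indices have $\omega_i<1$.
\end{lemma}

The remaining lemmas concern one call of Filter. We condition on everything before the call and on there being enough witnesses. The residual $B$ has rank at most $p$ and entries in $[-2,2]$. An orthonormal basis of its column space gives $B_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\mathbb R^p$, $\|u_i\|\le1$ and $\|v_j\|^2\le4S$. The pairs $(R_j,\Lambda_j)$ are \emph{valid} if
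\begin{equation}\label{eq:valid}
u_iu_i^\top\preceq\Lambda_j\qquad\text{for all $j$ and all $i\in R_j$}.
\end{equation}
This holds initially.

The \emph{intended advice} is a random string that depends on $B$ and is used only in the analysis. At a step with column $j$, it specifies the largest integer power of two $\theta$ with
\[
\theta^2(\|v_j\|_{W_j}^2+\kappa\delta^2)\le1.
\]
Put $w=\theta v_j$, so that $\|w\|_{W_j}\le1$. For each Gaussian vector $g$ of a sketch, the advice supplies an independent sign $b$ with $\E[b\mid g]=\|w\|_{W_j}\operatorname{sign}\langle g,W_j^{1/2}w\rangle$. Then $\E[bg]=\sqrt{2/\pi}\,W_j^{1/2}w$ and $\E[(bg)(bg)^\top]=I$. Hence the sketches of the step equal $w+\zeta$, with conditionally independent errors satisfying
\begin{equation}\label{eq:sketch}
\E\zeta=0,\qquad\E\zeta\zeta^\top\preceq Q.
\end{equation}
We index each $\zeta$ like its sketch.

Call a sketch \emph{accurate} if $\|\zeta\|_X^2\le\ell^2\tr(XQ)$ for $X=W_j$ and for every $X=P_i$. For fixed $y$ we have $|\langle bg,y\rangle|=|\langle g,y\rangle|$, so $\langle\zeta,y\rangle$ is sub-Gaussian with variance proxy $C\|y\|_Q^2$. Applying this to the eigenvectors of $X$ shows that an inaccurate sketch has negligible probability. A step is \emph{accurate} if $w_1$ and $w_2$ are. A column $j$ is \emph{unresolved} at a given moment if
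\[
\|v_j\|_{W_j}^2>2\kappa(\|v_j\|_{\Lambda_j}^2+\delta^2),
\]
where $W_j$ is computed from the current live rows and matrices $P_i$.

Lemmas~\ref{lem:progress} and~\ref{lem:moment} concern one stage under the intended advice, conditionally on the earlier stages. We imagine that all $M$ steps are executed, stopping at the first inaccurate one. The length of the advice is ignored until Lemma~\ref{lem:decode}.

\begin{lemma}\label{lem:progress}
Accurate steps keep every $P_i$ positive definite. The column of an independent draw from $\mu$ is unresolved at the start of step $s^\star$ with probability at most $C/\ell^2$.
\end{lemma}

Let $\mathcal G$ be generated by the earlier stages and by $s^\star$ and all $j,m,w_1,w_2$ of this stage. It determines all $P_i,W_j,\theta,\phi$, and which rows are updated. Given $\mathcal G$, the errors $x_i^a=\widehat u_i^a-u_i$ are i.i.d.\ over $a\in[\ell]$. Put $\Sigma_i=\E[x_i^ax_i^{a\top}\mid\mathcal G]$.

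\begin{lemma}\label{lem:moment}
Suppose that \eqref{eq:valid} holds at the start of the stage. Outside a negligible event, $\Sigma_i\preceq2P_i$ for all rows throughout the stage, and \eqref{eq:valid} holds at its end.
\end{lemma}

\begin{lemma}\label{lem:decode}
Suppose that $f(G')>z'$ and that every column meeting $G'$ satisfies
\begin{equation}\label{eq:light}
\sum_{i\in N(j)}\min\{B_{ij}^2,\delta^2\}\le k\sigma^2=\kappa\delta^2/\tau.
\end{equation}
With probability at least $0.9$, some advice string of length $\ell^9M$ makes Decode return a set $F$ with $\mu(F)\ge0.9$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:uniform}}

If $\eps>0.9$, then $T\le C\sqrt{DT}$ and there is nothing to prove. Otherwise let $H=O(\ell)$ be the number of phases, and imagine that all of them run to completion.

In $32Sq$ rounds, with $q\ge\ell$, every context arrives at least $q$ times with probability at least $1/2$, by a Chernoff bound. A batch of load $q$ therefore lasts at most $64Sq$ rounds in expectation. By Lemmas~\ref{lem:improve}--\ref{lem:complete} and $\eps_h\ge\eps$, phase $h$ has conditional expected length $\Ot(D/(\eps\eps_h))$. The negligible events in those lemmas cost $O(1)$ regret in total. Call a phase successful if its negligible event does not occur. Call its at most $z_h$ exceptional contexts, from Lemma~\ref{lem:improve}(ii) or Lemma~\ref{lem:complete}, \emph{spoiled}.

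In version (a), let $g_h(i)$ be the largest gap of an arm in $\mathcal A_h(i)$. In version (b), let $g_h(i)=(\max_{j\in\mathcal W}A(i,j)-A(i,\pi_h(i)))_+$. Then $g_0(i)\le1$, and $g_h(i)$ is nonincreasing in $h$ while phases succeed.

We claim that $g_h(i)\le\eps_h$ if phases $1,\ldots,h$ succeed without spoiling $i$. In (a), the estimates in row $i$ have error at most $\eps_h/4$. By induction an optimal arm survives, and every survivor has gap at most $\eps_h$. In (b), induction gives $g_{h-1}(i)\le\eps_h+\eps_h/9$, and Lemma~\ref{lem:improve}(i)--(ii) gives the claim.

A context first spoiled in phase $h'$ keeps gap at most $\eps_{h'-1}$. So after $h$ successful phases,
\[
\sum_i\nu(i)g_h(i)\le\eps_h+\sum_{h'\le h}\frac{8z_{h'}}S\eps_{h'-1}\le\eps_h+9h\eps.
\]
Each round of phase $h$ costs at most $g_{h-1}(i_t)$. In version (b) we must add the nonnegative terms of Lemma~\ref{lem:improve}(iii), which total $\Ot(D/\eps)$. The function $g_{h-1}$ and the success of the earlier phases are fixed before phase $h$ begins. By Wald's identity, the phase contributes at most
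\[
(\eps_{h-1}+9h\eps)\,\Ot\bigl(D/(\eps\eps_h)\bigr)+\Ot(D/\eps)=\Ot(D/\eps).
\]
The rounds after phase $H$ contribute at most $T(\eps_H+9H\eps)=\Ot(T\eps)$. All these upper bounds are sums of nonnegative terms, so they hold for any $n\le T$. Finally, $D/\eps=T\eps=\sqrt{DT}$.\hfill$\square$

\subsection{Proofs of the Lemmas}

We repeatedly use that a sum of independent indicators with mean $x$ exceeds $2x+\ell$ with negligible probability.

\paragraph{Proof of Lemma~\ref{lem:improve}.}
Write $\Delta_{ij}=A(i,j)-A(i,\pi(i))$. By Hoeffding's inequality, outside a negligible event the difference after $n$ pairs is within $n_\gamma\gamma$ of $n\Delta_{ij}$, for every duel and every $n\le n_\gamma$. Then $\Delta_{ij}\ge3\gamma$ forces a win, and a win forces $\Delta_{ij}\ge\gamma$. This proves (i). A duel that reaches pair $n$ has $(n-1)\Delta_{ij}\ge-2n_\gamma\gamma$, so it contributes at most $2n_\gamma\gamma+1=\Ot(1/\delta)$ to (iii).

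When arm $j$ is examined, $U$ depends only on the draws and duels of earlier arms. It is thus independent of the draws of arm $j$. If fewer than $z/(8r)$ contexts of $U$ have $\Delta_{ij}\ge\delta/3$, they receive at most $\ell/4$ of these draws in expectation. If more than $z/r$ have $\Delta_{ij}\ge\delta$, they receive at least $\ell$. By Chernoff bounds, outside a negligible event, $j$ is rejected in the first case and accepted in the second.

An accepted arm deletes every $i\in U$ with $\Delta_{ij}\ge\delta/3$. Hence at most $8rS/z$ arms are accepted. Also, for each $j$, at most $z/r$ contexts of the final $U$ have $\Delta_{ij}\ge\delta$. Summing over $j\in\mathcal W$ gives (ii). There are at most $Kq+8rS^2/z$ duels, which gives (iii). Each context hosts at most $2Kq/S+\ell$ duels in the first batch and one in each later batch, which gives the load.\hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:complete}.}
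We analyze one pass through Steps 1--4 with $S'>z'$, omitting negligible events.

\emph{Step 2.} Factor the $S'\times K'$ submatrix of $A$ through an orthonormal basis of its column space, and round the factors toward zero. This gives a member of $\mathcal N$ within $\sigma/50$ of $A$ in every entry. Also $\log|\mathcal N|\le\ell r(S'+K')$. For $A'\in\mathcal N$, let $L(A')$ be the average of $(A'-A)^2$ over $G$. The excess squared loss of $A'$ over $A$ on one sample has mean $L(A')$, absolute value at most $4$, and second moment at most $16L(A')$. By Bernstein's inequality, its empirical mean is within $L(A')/2+C\sigma^2/\ell$ of $L(A')$ for all $A'\in\mathcal N$. Therefore
\[
L(\widehat A)\le3(\sigma/50)^2+C\sigma^2/\ell\le\sigma^2/256.
\]

\emph{Step 3.} Let $\beta_j=k^{-1}\sum_{i\in N(j)}\min\{B_{ij}^2,\delta^2\}$. The map $x\mapsto\min\{|x|,\delta\}$ is $1$-Lipschitz, so the mean score lies between $\beta_j/2-\sigma^2/\ell$ and $2\beta_j+2\sigma^2/\ell$. Scores lie in $[0,\delta^2]$, so Bernstein's inequality puts the average score between $\beta_j/4-C\sigma^2/\ell$ and $4\beta_j+C\sigma^2/\ell$. Kept columns therefore satisfy \eqref{eq:light}, and discarded columns have $\beta_j\ge\sigma^2/64$. The latter hold at most $64\sigma^{-2}\sum_jk\beta_j\le|G|/4$ entries.

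\emph{Step 4.} Suppose that $f(G')>z'$ before a call of Filter. The expected number of witnesses is at least $\ell^{11}M$, so there are enough of them. The validation witnesses are independent of the at most $2^{\ell^9M}$ outputs of Decode. By Hoeffding's inequality, they estimate the $\mu$-mass of every output to within $0.05$. By Lemma~\ref{lem:decode}, the call removes at least $0.8$ of the $\mu$-mass with probability at least $0.89$.

Thus each call at least halves $\E[f(G')\mathbf 1\{f(G')>z'\}]$. After $\ell$ calls, $\Pr(f(G')>z')\le2^{-\ell}SK/z'$, which is negligible. An entry with $|B_{ij}|>\delta$ has $f(i,j)\ge1/2$, so at most $2z'$ such entries remain in $G'$.

\emph{Number of passes.} Step 4 removes at most $|G|/\ell$ entries from $G'$. Every pass therefore deletes at least $|G|/2\ge|E|/\ell^2$ entries from $E$, and there are at most $\ell^3$ passes. Each pass, including one with $S'\le z'$, makes errors greater than $\delta$ in at most $2z'$ rows. The total is at most $z$.

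\emph{Load.} We use \eqref{eq:regular} and $S'>z'$. In Step 2, a row receives each draw with probability at most $d/|G|\le\ell^2/S'$. In Step 3, it expects at most $p\ell^{12}d/k=\Ot(rK/S')$ trials, each of $\Ot(r/\delta^2)$ pulls. In a call of Filter, it expects at most $\ell^{11}Md/z'+1=\Ot(1+r^2K/z)$ tests, each of $\Ot(1/\delta^2)$ pulls. The liveness rule limits its pulls for the averages $Y_i^a$ to $2\ell^2(p^2\ell^{21}+\bar m)/(\kappa\delta^2)$. Each of these $\Ot(1)$ batches has load $\Ot(r^2(1+K/z)/\delta^2)$.\hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:balance}.}
Substituting the first equation of \eqref{eq:balance} into the second gives a continuous, order-preserving map of the unit cube to itself. Its iterates from the all-ones vector decrease to a fixed point. Clearly $\omega_i\tr(X_iW^{-1})\le1$, which implies $\omega_iX_i\preceq W$. Equality holds in the trace bound when $\omega_i<1$, and $\tau\sum_i\omega_i\tr(X_iW^{-1})\le\tr I=p$.\hfill$\square$

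\paragraph{Proof of Lemma~\ref{lem:progress}.}
Fix an accurate step and a live $i\in R_j$. Write $P=P_i$ and $\omega=\omega_{ij}$, and let $P^+$ be the updated matrix. Lemma~\ref{lem:balance} gives $\omega\tr(PQ)\le\kappa/m$, so $\omega\|\zeta_1\|_P^2$ and $\omega\|\zeta_2\|_P^2$ are at most $1/(\ell^2m)$. In particular, row $i$ is updated whenever $\omega\|w\|_P^2\ge1/m$. If it is updated, then $\phi\le m\omega/5$, and the triangle inequality gives
\begin{equation}\label{eq:step}
\phi\le\frac m5,\quad\phi\tr(PQ)\le\frac\kappa5,\quad\phi\|w\|_P^2\le\frac1{10},\quad
\phi\|\zeta_2\|_P^2\le\frac1{5\ell^2},\quad\frac1{40}\le\phi\|w_2\|_P^2\le\frac1{10}.
\end{equation}
The first three bounds use only the accuracy of $w_1$.

We have $P^+\succeq P-\frac\phi2Pw_2w_2^\top P\succ0$. The Sherman--Morrison formula and the inequality $\log\det X\le\tr(X-I)$ give
\[
(P^+)^{-1}\preceq P^{-1}+\phi w_2w_2^\top,\qquad
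\log\det P^+-\log\det P\le\frac{3\kappa}5-\frac1{80}\le-\frac1{100}.
\]
Each stage replaces $\Lambda_j$ by a matrix that dominates $\kappa\Lambda_j$, so $W_j\succeq\kappa^\ell I$. Accuracy gives $\|w_2\|_{W_j}^2\le4p$. Hence $P^{-1}\preceq(1+4pM\bar m\kappa^{-\ell})I\preceq e^{\ell^2}I$ throughout the stage. It follows that each row is updated in at most $100p\ell^2$ accurate steps.

Now suppose that the column of the current step is unresolved. For live $i\in R_j$ put $\alpha_i=\omega_{ij}\|w\|_{P_i}^2$. These numbers do not depend on the current $m$, and are at most $1$ by Lemma~\ref{lem:balance}. By the maximality of $\theta$,
\[
\tau\sum_i\alpha_i=\theta^2\bigl(\|v_j\|_{W_j}^2-\kappa\|v_j\|_{\Lambda_j}^2\bigr)
\ge\frac{\|v_j\|_{W_j}^2-\kappa\|v_j\|_{\Lambda_j}^2}{4(\|v_j\|_{W_j}^2+\kappa\delta^2)}\ge\frac1{12}.
\]
The terms with $\alpha_i<1/\bar m$ sum to at most $k/\bar m=1/(24\tau)$. Every other term has $\Pr(m\ge1/\alpha_i)\ge\alpha_i/2$. So the expected number of rows with $\alpha_i\ge1/m$ is at least $1/(48\tau)$.

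All these rows are updated if the step is accurate. Their total count, up to and including the first inaccurate step, is therefore at most $100p\ell^2S'+k$. Thus the expected number of executed steps with an unresolved column is at most $C\tau p\ell^2S'\le CM/\ell^4$. The witness of each step has law $\mu$ and is independent of the state before that step. Averaging over $s^\star$, and adding the negligible probability of an inaccurate step, proves the lemma.\hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:moment}.}
Fix a row and drop the indices $i,a$. We track
\[
\Psi=\tr\bigl[(P^{-1}\Sigma)^\ell\bigr].
\]
Initially $\Sigma=uu^\top\preceq I=P$ and $\Psi\le1$. Consider a step at which $\Sigma\preceq2P$, the sketch $w_1$ is accurate, and the row is updated.

\emph{The new second moment.} Put $\Gamma=I-\phi Pww^\top$ and $\xi=\theta(Y-B_{ij})-\langle\widehat u,\zeta_4\rangle$. The update reads
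\[
x^+=\Gamma x-\phi\langle x,w\rangle P\zeta_3+\phi\xi P(w+\zeta_3).
\]
Given $\mathcal G$ and $x$, the variables $\xi$ and $\zeta_3$ are independent and centered, so the cross terms in $\E x^+x^{+\top}$ vanish. Validity and $W_j\succeq\kappa\Lambda_j$ give $\|u\|_Q^2\le1/m$. Also $\theta^2\operatorname{Var}Y\le\theta^2\kappa\delta^2/m\le1/m$. By \eqref{eq:sketch} and \eqref{eq:step},
\[
\phi\,\E[\xi^2\mid\mathcal G]\le\phi\bigl(3/m+2\tr(\Sigma Q)\bigr)\le0.7,\qquad\phi\,w^\top\Sigma w\le0.2.
\]
It follows that
\[
\Sigma^+\preceq\Gamma\Sigma\Gamma^\top+\Xi,\qquad
\Xi:=\phi(1-\phi\|w\|_P^2)Pww^\top P+\phi PQP\succeq0.
\]
Define
\[
\bar P=\Gamma P\Gamma^\top+\Xi=P-\phi Pww^\top P+\phi PQP\succeq P/2,\qquad Z=\bar P^{-1/2}\Sigma^+\bar P^{-1/2}.
\]
The matrix $\Gamma$ is invertible, and for every $y\ne0$,
\[
\frac{y^\top\Sigma^+y}{y^\top\bar Py}\le\max\Bigl\{1,\frac{y^\top\Gamma\Sigma\Gamma^\top y}{y^\top\Gamma P\Gamma^\top y}\Bigr\}.
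\]
By the Courant--Fischer theorem, each eigenvalue of $Z$ is at most the larger of $1$ and the corresponding eigenvalue of $P^{-1}\Sigma$. Hence
\begin{equation}\label{eq:ideal}
\tr Z^\ell\le\Psi+p.
\end{equation}
The exact recursion for $\Sigma$ involves neither the current $w_2$ nor any later step. So $Z$ and $\bar P$ are determined before $w_2$ is drawn.

\emph{The effect of $w_2$.} Put
\[
X_+=\phi\bar P^{-1/2}P\zeta_2\zeta_2^\top P\bar P^{-1/2},\qquad
X_-=\phi\bar P^{-1/2}PQP\bar P^{-1/2},\qquad X=X_+-2X_-.
\]
Averaging over $w_2$ gives $\E X_+\preceq X_-$. Since $\frac12w_2w_2^\top\preceq ww^\top+\zeta_2\zeta_2^\top$, we have $P^+\succeq\bar P^{1/2}(I-X)\bar P^{1/2}$. By \eqref{eq:step}, $\|X_-\|\le\ell^{-2}$, and $\|X_+\|\le\ell^{-2}$ if $w_2$ is accurate. In that case we use $(1-y)^{-\ell}\le1+\ell y+\ell^2y^2$ for $|y|\le2\ell^{-2}$, together with $X^2\preceq2X_+^2+8X_-^2$, to get
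\[
(I-X)^{-\ell}\preceq I+(\ell+2)X_+-(2\ell-8)X_-.
\]
The right side is positive semidefinite for every $w_2$, and its expectation is at most $I$.

The inequality of \citet{lieb1976} states that $\tr[(Z_1Z_2)^\ell]\le\tr(Z_1^\ell Z_2^\ell)$ for $Z_1,Z_2\succeq0$. For accurate $w_2$ it yields
\[
\Psi^+\le\tr\bigl[((I-X)^{-1}Z)^\ell\bigr]\le\tr\bigl[(I-X)^{-\ell}Z^\ell\bigr].
\]
Averaging over $w_2$ and using \eqref{eq:ideal}, we obtain $\E[\Psi^+\mathbf 1\{w_2\text{ accurate}\}]\le\Psi+p$.

\emph{Conclusion.} Set $\Psi$ to zero at the first inaccurate step, or freeze it when $\Sigma\preceq2P$ first fails, whichever comes earlier. The resulting process has expectation at most $1+pM$, and a frozen value exceeds $2^\ell$. Markov's inequality and a union bound over rows prove the first claim.

At the end of the stage, condition on $\mathcal G$, with $\Sigma_i\preceq2P_i$ for all $i$. For $i\in R_j^\circ$,
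\[
\E\bigl[\|x_i^a\|_{W_j^{-1}}^2\bigm|\mathcal G\bigr]\le2\tr(P_iW_j^{-1})\le2.
\]
By independence over $a$, with probability at least $1-2^{-\ell}$ some $a$ has $\|x_i^a\|_{W_j^{-1}}\le2$. If $\omega'_{ij}=1$, then $\|\widehat u_i^a\|_{(W'_j)^{-1}}\le1$ by Lemma~\ref{lem:balance}. Since $W'_j\succeq W_j$, we get $\|u_i\|_{(W'_j)^{-1}}\le3$, that is, $u_iu_i^\top\preceq9W'_j$. A union bound over $(i,j)$ finishes the proof.\hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:decode}.}
Use the intended advice. By induction and Lemma~\ref{lem:moment}, outside a negligible event all steps are accurate and the conclusions of that lemma hold in every stage.

\emph{Coverage.} Draw $(i_0,j)\sim\mu$ independently of the run, and write $v=v_j$. Consider the end of a stage, and let $\Theta$ and $\Theta^+$ be the values of $\|v\|_{\Lambda_j}^2$ before and after it. The variable
\[
V=\tau\sum_{i\in R_j^\circ}\sum_a\langle x_i^a,v\rangle^2
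\]
has mean at most $2\ell\tau\sum_{i\in R_j^\circ}\|v\|_{P_i}^2\le2\ell\|v\|_{W_j}^2$, given $\mathcal G$ and $j$. By Markov's inequality and Lemma~\ref{lem:progress}, with probability at least $1-C/\ell^2$,
\[
V\le\ell^3\|v\|_{W_j}^2\qquad\text{and}\qquad\|v\|_{W_j}^2\le2\kappa(\Theta+\delta^2).
\]
Now expand
\[
\|v\|_{W'_j}^2=\|v\|_{W_j}^2+\sum_{i\in R_j^\circ}\tau\omega'_{ij}\sum_a\langle\widehat u_i^a,v\rangle^2.
\]
By \eqref{eq:light}, at most $\kappa/\tau$ rows have $|B_{ij}|>\delta$. Each contributes at most $\tau\|v\|_{W'_j}^2$, by Lemma~\ref{lem:balance}. For the other rows, use $\langle\widehat u_i^a,v\rangle^2\le2B_{ij}^2+2\langle x_i^a,v\rangle^2$ and \eqref{eq:light}. This gives
\[
(1-\kappa)\|v\|_{W'_j}^2\le\|v\|_{W_j}^2+2\ell\kappa\delta^2+2V,
\]
and so $\Theta^+\le C\ell^3\kappa(\Theta+\delta^2)\le(\Theta+\delta^2)/10$.

With probability at least $1-C/\ell$ this contraction holds in all stages, and the final $\Theta$ is at most $4S\cdot10^{-\ell}+\delta^2/9\le\delta^2/4$. By \eqref{eq:valid}, every $i$ in the final $R_j$ then has $|B_{ij}|\le\delta/2$. Hoeffding's inequality shows that $f$ is negligible on entries with $|B_{ij}|\le\delta/2$. Since $f(G')>z'$, their total $\mu$-mass is negligible. Hence $i_0\notin R_j$ with probability at least $1-C/\ell$. By Markov's inequality, $\mu(F)\ge0.9$ with probability at least $1-C/\ell$.

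\emph{Size of $F$.} The calls of Balance remove at most $2p/\tau=2k/\ell^6$ rows from each $R_j$ per stage. By \eqref{eq:regular}, this totals at most $2K'k/\ell^5\le2|G|/\ell^3$ entries. Since $\E m\le1+\log\bar m\le\ell$, the values of $m$ over all stages sum to at most $\ell^3M$ with probability at least $1-1/\ell$. In that case at most $k\ell^3M/(p^2\ell^{21})\le2S'/\ell^6$ rows ever cease to be live. They hold at most $2S'd/\ell^6\le2|G|/\ell^4$ entries. So $|F|\le|G|/\ell^2$.

\emph{Length of the advice.} By \eqref{eq:step}, $P^+\preceq2P$, so $P_i\preceq2^MI$. By $\Sigma_i\preceq2P_i$ and Markov's inequality, outside a negligible event $\|\widehat u_i^a\|^2\le2^{M+\ell}$ at the end of every stage. Since $9\kappa\le1$, it follows that $W_j\preceq2^{M+2\ell}I$ at all times. Thus $|\log_2\theta|\le M+2\ell$, and $\ell$ bits encode $\theta$. A step reads $\ell+(2+2\ell)\cdot2m\ell^4\le\ell^6m$ bits, for a total of at most $\ell^9M$. Pad the string to this length. All exceptional probabilities sum to at most $C/\ell\le0.1$.\hfill$\square$

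\section{General Context Distributions}\label{app:general}

\paragraph{Proof of Theorem~\ref{thm:general}.}
We first take $T$ as known and prove the bounds for every $n\le T$.

\emph{Rewards.} Suppose that $1/(8S)\le\nu(i)\le8/S$ for all $i$. Play arm $1$ until every context has appeared. This costs expected regret at most $\min\{T,64S\ell\}\le8\sqrt{ST\ell}$. Let $c_i$ be the first reward at context $i$, and condition on this initial history. By the span assumption and the sub-Gaussian tail, outside a negligible event
\[
A'(i,j)=(A(i,j)-c_i)/\ell\in[-1/2,1/2]\qquad\text{for all }i,j.
\]
From then on, clip $(y_t-c_{i_t})/\ell$ to $[-1,1]$, and pass to Algorithm~\ref{alg:main} a random sign with that mean. Clipping requires $|\eta_t|>\ell/2$, so the conditional mean of the sign is within $e^{-\ell}$ of $A'(i_t,j_t)$. The observations can therefore be coupled with those of the normalized instance $A'$, with failure probability at most $Te^{-\ell}$.

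We have $\operatorname{rank}A'\le\operatorname{rank}A+1$, and the gaps of $A$ are $\ell$ times those of $A'$. Theorem~\ref{thm:uniform}, with $r+1$ in place of $r$ in version (a), gives both bounds.

\emph{Contexts.} Let $J=\lceil32\sqrt{ST}\log(2S(T+1)^2)\rceil$. If $J\ge T$, the bounds are trivial. Otherwise we use Lemma~8 of \citet{lu2026}. It constructs from the first $J$ contexts a partition of $[S]$ into at most $1+\lceil\log_2\sqrt{ST}\rceil$ groups and a remainder. With probability at least $1-(T+1)^{-2}$, the remainder has mass at most $2\sqrt{S/T}$, and the conditional probabilities in each group $\mathcal X$ lie in $[1/(8|\mathcal X|),8/|\mathcal X|]$.

Play arm $1$ in the first $J$ rounds and on the remainder, at expected cost $\Ot(\sqrt{ST})$. On each group, run a separate copy of the algorithm above with horizon $T$. Condition on the first $J$ rounds and on the group labels of all later rounds. Each copy then runs for a fixed number of rounds, at most $T$, with i.i.d.\ approximately uniform contexts. The noise condition persists because future contexts are independent of the past. Restricting to a group does not increase the rank, and the same $\mathcal W$ serves in all groups. Summing over the $O(\ell)$ groups proves the bounds.

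\emph{Unknown horizon.} Restart with horizons $1,2,4,\ldots$. The bound for $n\le T$ covers the last, incomplete interval, and the resulting sum is geometric.\hfill$\square$

\section{Lower Bound}\label{app:lower}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
\emph{Instances.} Let $n=\lfloor\bar r/2\rfloor$. By \citet{behrend1946}, there is a set $X\subseteq[\lfloor n/2\rfloor]$ of size $a\ge ne^{-C\sqrt{\log n}}$ in which $h_1+h_3=2h_2$ forces $h_1=h_2=h_3$. The same is then true modulo $n$. We may assume $a\ge16$. Put
\[
m=\lfloor K/n\rfloor,\qquad D=na^2m\le SK,\qquad\Delta=\tfrac18\sqrt{D/T}\le\frac1{8a}.
\]
For each type in $\mathbb Z_n$, take $a$ contexts and $m$ arms of that type. Let $\nu$ be uniform on these $na$ contexts, and give all other contexts zero rows.

For $c\in\mathbb Z_n$ and $h\in X$, the $am$ entries with context type $c+h$ and arm type $c+2h$ form a \emph{cell} with \emph{label} $c$. These $na$ cells are disjoint, and each row in the support of $\nu$ meets $a$ of them. An instance marks at most one entry in each cell. Let $u_i,v_j\in\{0,1\}^{\mathbb Z_n}$ indicate the labels of the marked entries in row $i$ and in column $j$, respectively. On the support of $\nu$, set
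\[
A(i,j)=\Delta\langle u_i,v_j\rangle-\tfrac14\mathbf 1\{(i,j)\text{ lies in no cell}\}.
\]
The second term depends on $i$ only through its type, so $\operatorname{rank}A\le2n\le r$. Entries outside the cells lie in $[-1/4,-1/8]$.

Suppose that $(i,j)$ lies in a cell and $u_i(c)=v_j(c)=1$. The types of $i$ and $j$ are then $c+h_1$ and $c+2h_2$ with $h_1,h_2\in X$. Their difference $2h_2-h_1$ is some $h_3\in X$, so $h_1=h_2=h_3$. The marks responsible for $u_i(c)$ and $v_j(c)$ thus both lie in the cell of $(i,j)$, and both must equal $(i,j)$. Consequently, an entry of a cell has mean $\Delta$ if it is marked and $0$ otherwise. Marking an empty cell changes no other entry of any cell, and changes each entry outside the cells by at most $\Delta$.

\emph{Information.} Let $R$ be the algorithm's largest regret over these instances. We show that $R\ge\Delta T/6$, so we may assume $R\le\Delta T$. In every instance, the expected number of pulls outside the cells is at most $8R$.

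Fix an instance with an empty cell, and an entry $\chi$ of that cell. Let $\E_0$ and $\E_\chi$ refer to this instance and to the one with $\chi$ marked. Let $N_\chi$ count the pulls of $\chi$. By the chain rule, the divergence between the two laws satisfies
\[
\mathrm{KL}\le\tfrac12\Delta^2(\E_0N_\chi+8R).
\]
The count $N_\chi$ is at most the number of arrivals of its context, whose second moment is at most $2(T/(na))^2$. Apply Pinsker's inequality conditionally on the context sequence, and then Cauchy--Schwarz:
\begin{equation}\label{eq:pinsker}
\E_\chi N_\chi\le\E_0N_\chi+\frac{T\Delta}{na}\sqrt{\tfrac12\E_0N_\chi+4R}.
\end{equation}

\emph{Averaging.} Independently for each cell, leave it empty with probability $1/2$, and otherwise mark a uniform entry. Conditioning a cell to be empty at most doubles its expected number of pulls. So the average of $\E_0N_\chi$, over all $D$ entries $\chi$ of the cells and over the marks of the other cells, is at most $2T/D$. Also $4R\le\sqrt{DT}/2\le T/D$, because $T\ge D^3$. By \eqref{eq:pinsker} and Jensen's inequality, the expected number of pulls of marked entries is at most
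\[
\frac{na}2\Bigl(\frac{2T}D+\frac{T\Delta}{na}\sqrt{\frac{2T}D}\Bigr)=\frac T{am}+\frac{\sqrt2\,T}{16}\le\frac T6.
\]
Each row in the support of $\nu$ contains a mark with probability $1-(1-1/(2a))^a\ge1/3$, and unmarked entries have nonpositive means. Therefore
\[
R\ge\frac{\Delta T}3-\frac{\Delta T}6=\frac{\sqrt{DT}}{48}\ge\frac{a\sqrt{KT}}{68},
\]
where we used $nm\ge K/2$. The bound on $a$ completes the proof.\hfill$\square$

\end{document}
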